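\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vr}{\mathbb{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\rel}{\mathtt{RLSVI}^{\mathrm{rel}}_c}
\newcommand{\loc}{\mathtt{RLSVI}^{\mathrm{loc}}_c}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}

\title{Minimax Regret for Randomized Value Functions\\ with Independent Noise Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

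\begin{document}
\maketitle

\begin{abstract}
Randomized least squares value iteration explores by adding a separate mean-zero Gaussian draw to each Bellman update. Its published worst-case regret bounds grow at least linearly in the number of states, unless the separate draws are replaced by one shared draw. We show that sharing is unnecessary. We scale the noise on each action by the amount by which its uncertainty exceeds that of the leading action, and we refresh estimates when visit counts double. The regret is then $\tilde O(\sqrt{H^3SAK})$ in every tabular Markov decision process with horizon $H$, $S$ states and $A$ actions. This is minimax optimal up to logarithms for every number of episodes $K$. A simpler rule, in which the noise scale at a state-action pair depends on the data only through its visit count, gives $\tilde O(H^{7/4}S^{3/4}\sqrt{AK})$.
\end{abstract}

\section{Introduction}

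A reinforcement learning agent has to try actions whose consequences it cannot yet predict. In finite Markov decision processes (MDPs), the usual way to make it do so is to add a bonus to uncertain value estimates \cite{jaksch,azar,zhang}. Randomized value functions are an alternative: the agent perturbs its estimates with mean-zero noise and acts greedily. The basic algorithm of this type is randomized least squares value iteration (RLSVI) \cite{osband16,osband19}, which draws a separate Gaussian variable for every period, state and action.

Russo \cite{russo} proved the first worst-case guarantee for RLSVI. With horizon $H$, $S$ states and $A$ actions, its expected regret over $K$ episodes is $\tilde O(H^3S^{3/2}\sqrt{AK})$, and he conjectured that a factor of $S$ could be removed. Agrawal, Chen and Jiang \cite{acj} obtained $\tilde O(H^{5/2}S\sqrt{AK})$ for a clipped version. The minimax lower bound is of order $\min\{\sqrt{H^3SAK},HK\}$ \cite{domingues}. Much of the remaining gap has a simple cause. The value of a policy involves up to $HS$ independent perturbations, which tend to cancel, while its estimation errors may all have the same sign. Both analyses compensate by inflating the noise by $\sqrt{HS}$, and this factor passes into the regret. Xiong, Shen, Cui, Fazel and Du \cite{xiong} avoided the cancellation by using a single Gaussian variable for the whole episode. Together with clipping and empirical variance estimates, this gives regret $\tilde O(\sqrt{H^3SAK}+H^4S^2A)$, which matches the lower bound once $K$ is of order $H^5S^3A$.

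This paper keeps the separate draws and changes their scale. At each state, call the action with the best unperturbed Bellman update the \emph{leader}. We leave the leader unperturbed. Every other action receives noise in proportion to the excess of its uncertainty over the leader's, where uncertainty includes what is inherited from later periods. The resulting algorithm has regret $\tilde O(\sqrt{H^3SAK})$ for all $K$. It uses no shared draw, no clipping and no estimate of the variance of returns. We also analyze a rule that needs only visit counts. It amounts to deleting the reward perturbations from RLSVI and retuning the random prior, and its regret is $\tilde O(H^{7/4}S^{3/4}\sqrt{AK})$.

The main new steps are Lemmas \ref{lem:optimism} and \ref{lem:telescope}. The first shows that, next to an unperturbed leader, mean-zero noise acts as a bonus in expectation. A bound in expectation survives averaging over next states, so cancellation does no harm. The second shows that the noise scales telescope along the policy that is played, so that no uncertainty is paid for twice. Several other ingredients are borrowed. Setting a noise level by a Bellman recursion for uncertainty is an idea of O'Donoghue et al.\ \cite{ube}. The telescoping is a form of potential-based shaping \cite{ng}, and comparisons against a leader are familiar from bandit algorithms \cite{baudry}. Lee and Oh \cite{lee} discovered that a bonus inversely proportional to the visit count gives approximate optimism without variance estimates. The doubling rule, and the union bound over ``profiles'' that goes with it, are adapted from Zhang, Chen, Lee and Du \cite{zhang}, who obtained the optimal rate for all $K$ with a bonus-based algorithm.

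Other randomized methods have also been analyzed. Optimistic posterior sampling reaches the minimax rate for large $K$ by maximizing over several sampled transition vectors \cite{tiapkin}. A Q-learning method with Gaussian posteriors has regret $\tilde O(H^{5/2}\sqrt{SAK})$ \cite{psql}. The recent minimax bound for ordinary posterior sampling in \cite{goo} concerns Bayesian regret.

Our theorems are about RLSVI with a new noise scale and a doubling rule. They attain the dependence on $S$, $A$ and $K$ that Russo conjectured, and the optimal dependence on $H$, but they make no claim about his original variance schedule. We have not optimized logarithmic factors, which a bonus-based algorithm can remove altogether for large $K$ \cite{zamir}.

\section{Problem formulation}

An agent interacts for $K$ episodes with an unknown MDP $M$ that has states $\Sc=\{1,\dots,S\}$, actions $\Ac=\{1,\dots,A\}$, horizon $H$ and a fixed initial state $s_1$. We write $z=(h,s,a)$ for a period, state and action, and $N=HSA$ for the number of such triples. Playing $z$ produces a reward $r\in[0,1]$ and a next state $s'$. Given the past, the law of $(r,s')$ depends only on $z$. We denote the mean reward by $R_z$ and the distribution of $s'$ by $P_z$. The state reached after period $H$ is irrelevant, and every value function is zero in period $H+1$. Let $\Mc$ be the class of all such MDPs.

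A policy $\pi$ consists of maps $\pi_h:\Sc\to\Ac$. Its value functions satisfy
\[
V^\pi_h(s)=R_z+\langle P_z,V^\pi_{h+1}\rangle,\qquad z=(h,s,\pi_h(s)).
\]
Fix a policy $\pi^*$ that is optimal from every state and period, and put $V^*=V^{\pi^*}$. In episode $k$ the agent follows a policy $\pi^k$ and visits the triples $z^k_h=(h,s^k_h,a^k_h)$. Define
\[
\Delta_k=V^*_1(s_1)-V^{\pi^k}_1(s_1),\qquad
\regret(M,K,\mathtt{Alg})=\E\sum_{k=1}^K\Delta_k .
\]
The history $\Hc_{k-1}$ contains the observations and the agent's random draws from the first $k-1$ episodes, and $\E_k=\E[\,\cdot\mid\Hc_{k-1}]$. The agent knows $H$, $S$ and $A$. It is not told $K$ or a confidence level.

\paragraph{Notation for empirical estimates.}
Let $(r_{z,i},s_{z,i})$ be the outcome of the $i$th visit to $z$. We may regard these outcomes as generated in advance, in one i.i.d.\ \emph{stack} for each $z$ \cite[Section 4.6]{lattimore}. The stacks are independent of each other and of the agent's random draws.

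Let $n_k(z)$ count the visits to $z$ before episode $k$. Let $m_k(z)$ be the largest element of $\{0,1,2,4,8,\dots\}$ that is at most $n_k(z)$. The agent uses the first $m_k(z)$ observations and forms
\begin{equation}\label{eq:estimates}
b_k(z)=\frac1{m_k(z)+1},\qquad
\hat R^k_z=b_k(z)\sum_{i=1}^{m_k(z)}r_{z,i},\qquad
\hat P^k_z(s')=b_k(z)\sum_{i=1}^{m_k(z)}\ind\{s_{z,i}=s'\}.
\end{equation}
The extra $1$ in the denominator is the ridge penalty of RLSVI. The vector $\hat P^k_z$ is nonnegative with total mass $1-b_k(z)$, and $b_k(z)\le 2/(n_k(z)+1)$.

\section{Randomized Least Squares Value Iteration}

RLSVI works backward from period $H$. At each triple $z$ it computes an empirical Bellman update $\mu(z)$ and adds $\sigma(z)\xi^k(z)$, where the $\xi^k(z)$ are independent standard normal variables. In \cite{russo} the scale is $\sigma(z)=\sqrt{\beta_k/(n_k(z)+1)}$, with $\beta_k$ of order $SH^3$ up to a logarithm. Algorithm \ref{alg} gives two replacements. We write $\rel$ for the algorithm with the \emph{relative} scale and $\loc$ for the algorithm with the \emph{local} scale.

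\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$H,S,A$ and positive numbers $c=(c_k)_{k\ge1}$. Ties are broken toward the smallest action.}
\For{episodes $k=1,2,\dots$}{
 Form the estimates \eqref{eq:estimates} and set $V^k_{H+1}=U^k_{H+1}=0$\;
 \For{periods $h=H,\dots,1$ and states $s\in\Sc$}{
  \For{each $z=(h,s,a)$, $a\in\Ac$}{
   $\mu(z)\leftarrow\hat R^k_z+\langle\hat P^k_z,V^k_{h+1}\rangle$ \tcp*{Bellman update}
   $u(z)\leftarrow b_k(z)+\langle\hat P^k_z,U^k_{h+1}\rangle$ \tcp*{uncertainty}
  }
  $\ell\leftarrow\argmax_a\mu(h,s,a)$ and $U^k_h(s)\leftarrow u(h,s,\ell)$ \tcp*{leader}
  \For{each $z=(h,s,a)$, $a\in\Ac$}{
   $\sigma(z)\leftarrow c_k\,(u(z)-U^k_h(s))^+$ (relative)\quad or\quad $\sigma(z)\leftarrow c_k\,b_k(z)$ (local)\;
   Draw $\xi^k(z)\sim\mathcal N(0,1)$ and set $Q^k(z)\leftarrow\mu(z)+\sigma(z)\xi^k(z)$\;
  }
  $\pi^k_h(s)\leftarrow\argmax_aQ^k(h,s,a)$ and $V^k_h(s)\leftarrow\max_aQ^k(h,s,a)$\;
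 }
 Follow $\pi^k$ for one episode and record the outcomes\;
}
\caption{RLSVI with relative or local noise scale}\label{alg}
\end{algorithm}

Under either rule, $\pi^k$ is an optimal policy for the transitions $\hat P^k$ and the rewards $\hat R^k+w^k$, where $w^k(z)=\sigma(z)\xi^k(z)$. Given the history, the entries of $w^k$ have mean zero and are uncorrelated. Under the local rule they are jointly independent Gaussians. Under the relative rule the scales in period $h$ depend on the draws in later periods, through the choice of leaders. Given those draws, the entries in period $h$ are independent centered Gaussians.

Backward induction shows that $u(z)$ and $U^k_h(s)$ lie in $[0,1]$. They serve only to set the relative scale and are never added to a value estimate. Computing them costs one additional backward pass.

\paragraph{The regression view.}
The update in Algorithm \ref{alg} solves a regularized least squares problem,
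\[
Q^k(z)=\argmin_{y\in\R}\ \sum_{i=1}^{m_k(z)}\big(y-r_{z,i}-V^k_{h+1}(s_{z,i})\big)^2+\big(y-\tilde Q(z)\big)^2,
\qquad \tilde Q(z)=\frac{\sigma(z)\xi^k(z)}{b_k(z)} .
\]
For the local rule, $\tilde Q\sim\mathcal N(0,c_k^2I)$. Apart from the doubling rule, $\loc$ is therefore Algorithm 1 of \cite{russo} with the reward perturbations deleted and the prior variance set to $c_k^2$. Random priors are used for exploration in \cite{osband18}, and randomizing only the center of the regularizer is known in supervised learning as anchoring \cite{pearce}. The uncertainty $u$ solves the same regression with zero rewards, with $U^k_{h+1}$ in place of $V^k_{h+1}$, and with $\tilde Q\equiv1$.

\section{Main result}

Our main theorem says that the relative scale makes RLSVI minimax optimal up to logarithms. Throughout, $C$ denotes an absolute constant, $\tilde O$ hides polylogarithmic factors, and for $K\ge1$ and $\delta\in(0,1]$ we put
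\[
L=\log(8NK^2/\delta).
\]

\begin{thm}\label{thm:rel}
Let $c_k=3H+\sqrt{3Hk/(SA)}$. For every $M\in\Mc$, $K\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$ the algorithm $\rel$ satisfies
\[
\sum_{k=1}^K\Delta_k\le CL^{7/2}\sqrt{H^3SAK}.
\]
In particular, $\sup_{M\in\Mc}\regret(M,K,\rel)=\tilde O\big(\sqrt{H^3SAK}\big)$.
\end{thm}

Up to logarithms, this improves the bound of \cite{russo} by a factor of $H^{3/2}S$ and that of \cite{acj} by a factor of $H\sqrt S$. Compared with \cite{xiong}, it removes both the shared draw and the additive term $H^4S^2A$. The next theorem shows that part of the improvement is available with jointly independent noise and no uncertainty recursion.

\begin{thm}\label{thm:loc}
Let $c_k=H\sqrt{HS}+H\sqrt{k/(A\sqrt{HS})}$. For every $M\in\Mc$, $K\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$ the algorithm $\loc$ satisfies
\[
\sum_{k=1}^K\Delta_k\le CL^{7/2}H^{7/4}S^{3/4}\sqrt{AK}.
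\]
In particular, $\sup_{M\in\Mc}\regret(M,K,\loc)=\tilde O\big(H^{7/4}S^{3/4}\sqrt{AK}\big)$.
\end{thm}

The analysis of the local rule still loses a factor $\rho=\sqrt{HS}$ to cancellation. Informally, noise of size $c/n$ costs about $cN$ in exploration and leaves a shortfall in optimism of about $\rho H^2K/c$. The factor $\rho$ appears in only one of these terms, so balancing them costs $\sqrt\rho$. We do not know whether this factor of $(HS)^{1/4}$ is necessary for the local rule.

\begin{remark}
Rewards and transitions may change with the period, as in \cite{russo,acj,xiong}. The bounds in \cite{acj,xiong,psql} are stated in terms of $T=HK$, and we have rewritten them in terms of $K$.
\end{remark}

\section{Proof of Theorems \ref{thm:rel} and \ref{thm:loc}}

Fix $M$, $K$ and $\delta$. Put $\rho=3$ for the relative rule and $\rho=\sqrt{HS}$ for the local rule. Both tunings then take the form
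\[
c_k=\rho q_k,\qquad q_k=H+H\sqrt{\frac{k}{\rho N}} .
\]
For a policy $\pi$ and a number $q\ge0$, consider the recursion
\begin{equation}\label{eq:W}
W_{H+1}=0,\qquad W_h(s)=\hat R^k_z+q\,b_k(z)+\langle\hat P^k_z,W_{h+1}\rangle,\quad z=(h,s,\pi_h(s)),
\end{equation}
and define $J_k(\pi,q)=W_1(s_1)$. This is the value of $\pi$ in an empirical model that, at each visited triple $z$, stops with probability $b_k(z)$ and pays $q$. If $d^\pi_k(z)$ denotes the probability of reaching $z$ in that model, then
\begin{equation}\label{eq:linear}
J_k(\pi,q)=\langle d^\pi_k,\hat R^k\rangle+q\langle d^\pi_k,b_k\rangle,
\qquad 0\le\langle d^\pi_k,b_k\rangle\le1 .
\end{equation}
The second relation holds because $\langle d^\pi_k,b_k\rangle$ is the probability of stopping. The proof passes from $V^*_1(s_1)$ to $J_k(\pi^*,q_k)$, then to $J_k(\pi^k,B)$ for a larger payment $B$, and finally to $V^{\pi^k}_1(s_1)$.

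\paragraph{A concentration inequality.}
The first comparison does not involve the noise. It is a version of the quasi-optimism lemma of \cite{lee} for the estimates \eqref{eq:estimates}. A short proof is in the appendix.

\begin{lemma}\label{lem:quasi}
With probability at least $1-\delta/8$, for all $k\le K$,
\[
V^*_1(s_1)\le J_k(\pi^*,q_k)+HL\sqrt{\rho N/k}.
\]
\end{lemma}

\paragraph{Optimism in expectation.}
The analyses in \cite{russo,acj,xiong} show that the sampled value is optimistic with constant probability. For the relative rule we prove a different property. The sampled value plus a multiple of the leader's uncertainty satisfies, on average, the Bellman inequality of an algorithm with bonus $q_kb_k$.

\begin{lemma}\label{lem:optimism}
Under the relative rule, for every $k$ and every policy $\pi$,
\[
\E_k\big[V^k_1(s_1)+q_kU^k_1(s_1)\big]\ge J_k(\pi,q_k).
\]
\end{lemma}

\begin{proof}
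Put $\Psi_h=V^k_h+q_kU^k_h$. These variables are integrable because $0\le\sigma\le c_k$. Fix $z=(h,s,a)$, and let $\mathcal G$ be generated by $\Hc_{k-1}$ and the entries of $\xi^k$ in periods after $h$. In period $h$, the quantities $\mu$, $u$, $\sigma$, $U^k_h$ and the leaders are $\mathcal G$-measurable, while $\xi^k(z)$ is independent of $\mathcal G$.

The leader $\ell$ at $(h,s)$ has noise scale zero, so $Q^k(h,s,\ell)=\mu(h,s,\ell)\ge\mu(z)$. Hence
\[
V^k_h(s)\ge\max\{\mu(z),\ \mu(z)+\sigma(z)\xi^k(z)\}=\mu(z)+\sigma(z)\,\xi^k(z)^+ .
\]
The positive part of a standard normal variable has mean greater than $1/3$, and $c_k=3q_k$. Therefore
\begin{align*}
\E[\Psi_h(s)\mid\mathcal G]
&\ge\mu(z)+q_k\big(u(z)-U^k_h(s)\big)^++q_kU^k_h(s)\\
&\ge\mu(z)+q_ku(z)
=\hat R^k_z+q_kb_k(z)+\langle\hat P^k_z,\Psi_{h+1}\rangle .
\end{align*}
Apply $\E_k$ and take $a=\pi_h(s)$. Since $\hat P^k_z$ is nonnegative and $\Hc_{k-1}$-measurable, backward induction shows that $\E_k\Psi_h$ dominates the solution of \eqref{eq:W} with $q=q_k$.
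\end{proof}

\paragraph{The noise scales telescope.}
The uncertainty at one triple enters $u$ in all earlier periods. A noise scale proportional to $u$ itself could therefore charge for it up to $H$ times. Subtracting the leader's uncertainty prevents this.

\begin{lemma}\label{lem:telescope}
Under the relative rule, for every realization of $\xi^k$ and every $x\ge0$ with $x\ge\max_z\xi^k(z)$,
\[
V^k_1(s_1)+xc_kU^k_1(s_1)\le J_k(\pi^k,xc_k).
\]
\end{lemma}

\begin{proof}
Fix $(h,s)$ with leader $\ell$, and let $a=\pi^k_h(s)$ and $z=(h,s,a)$. We first show that $u(z)\ge U^k_h(s)$. Otherwise $a\ne\ell$ and $\sigma(z)=0$, so
\[
Q^k(z)=\mu(z)\le\mu(h,s,\ell)=Q^k(h,s,\ell).
\]
As $a$ is greedy, equality holds, and both actions maximize both $\mu(h,s,\cdot)$ and $Q^k(h,s,\cdot)$. The tie-breaking rule then gives $\ell<a$ and $a<\ell$, a contradiction.

It follows that $\sigma(z)=c_k(u(z)-U^k_h(s))\ge0$, and so
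\begin{align*}
V^k_h(s)+xc_kU^k_h(s)
&\le\mu(z)+x\sigma(z)+xc_kU^k_h(s)
=\mu(z)+xc_ku(z)\\
&=\hat R^k_z+xc_kb_k(z)+\big\langle\hat P^k_z,\ V^k_{h+1}+xc_kU^k_{h+1}\big\rangle .
\end{align*}
Compare with \eqref{eq:W} for $\pi=\pi^k$ and $q=xc_k$, by backward induction.
\end{proof}

\paragraph{Reduction to online prediction error.}
We can now replace the unknown policy $\pi^*$ by the policy that is played. Define
\[
B=8\sqrt{2L}\,c_K ,
\]
and note that $B\ge H$. For the local rule, the proof below follows the constant-probability argument of \cite{russo}, which builds on \cite{abeille}.

\begin{lemma}\label{lem:reduction}
Under either rule, for every $k\le K$,
\[
J_k(\pi^*,q_k)\le\E_k\big[J_k(\pi^k,B)\big]+8c_K/K .
\]
\end{lemma}

\begin{proof}
Let $G=\max\{\sqrt{2L},\max_z\xi^k(z)\}$. We claim that
\begin{equation}\label{eq:claim}
J_k(\pi^*,q_k)\le\E_k\big[J_k(\pi^k,8Gc_k)\big].
\end{equation}
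For the relative rule, combine Lemma \ref{lem:optimism} with Lemma \ref{lem:telescope} at $x=8G$, using $q_k\le8Gc_k$ and $U^k_1\ge0$.

For the local rule, write $v=V^k_1(s_1)$ and $\hat v=\max_\pi J_k(\pi,0)$. Dynamic programming gives $v=\max_\pi\langle d^\pi_k,\hat R^k+w^k\rangle$, with the maximum attained at $\pi^k$. Since $w^k\le Gc_kb_k$ and $\E_kw^k=0$,
\begin{equation}\label{eq:local}
v\le J_k(\pi^k,Gc_k)\le\hat v+Gc_k\langle d^{\pi^k}_k,b_k\rangle,
\qquad \hat v\le\E_kv .
\end{equation}
Given $\Hc_{k-1}$, the variable $\langle d^{\pi^*}_k,w^k\rangle$ is a centered Gaussian. The vector $d^{\pi^*}_k$ has at most $HS$ nonzero entries. By the Cauchy--Schwarz inequality, the standard deviation is therefore at least
\[
c_k\langle d^{\pi^*}_k,b_k\rangle/\sqrt{HS}=q_k\langle d^{\pi^*}_k,b_k\rangle .
\]
A standard normal variable exceeds $1$ with probability greater than $1/7$. Thus $v\ge J_k(\pi^*,q_k)$ with conditional probability at least $1/7$, and
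\[
J_k(\pi^*,q_k)-\hat v\le7\,\E_k(v-\hat v)^+\le7\,\E_k\big[Gc_k\langle d^{\pi^k}_k,b_k\rangle\big].
\]
By \eqref{eq:local} we also have $\hat v\le\E_kJ_k(\pi^k,Gc_k)$. Adding the two bounds and using \eqref{eq:linear} proves \eqref{eq:claim}.

It remains to remove $G$. By \eqref{eq:linear} and $c_k\le c_K$,
\[
J_k(\pi^k,8Gc_k)\le J_k(\pi^k,B)+8c_K(G-\sqrt{2L}).
\]
For a standard normal $\xi$ and $t\ge0$ we have $\E(\xi-t)^+\le\E[\xi\ind\{\xi>t\}]\le e^{-t^2/2}$. Hence $\E_k[G-\sqrt{2L}]\le Ne^{-L}\le1/K$.
\end{proof}

\paragraph{Online prediction error bounds.}
The last lemma compares the empirical and true values of the policies that are played. Its proof, in the appendix, is the only place where the doubling rule is needed. All it uses about the planning step is that $\pi^k_h$ is determined by the noise and by the estimates for periods $h,\dots,H$.

\begin{lemma}\label{lem:prediction}
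Under either rule, with probability at least $1-3e^{-L}$,
\[
\sum_{k=1}^K\E_k\big[J_k(\pi^k,B)-V^{\pi^k}_1(s_1)\big]\le\frac{H^2K}{B}+1100\,BNL^3 .
\]
\end{lemma}

We also need a standard comparison of sums with their conditional expectations.

\begin{lemma}\label{lem:martingale}
Let $y>0$, and let $Y_k\in[0,y]$ be $\Hc_k$-measurable for $k\le K$. Each of the following holds with probability at least $1-e^{-L}$:
\[
\sum_{k=1}^KY_k\le2\sum_{k=1}^K\E_kY_k+yL,
\qquad\qquad
\sum_{k=1}^K\E_kY_k\le2\sum_{k=1}^KY_k+2yL .
\]
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:rel} and \ref{thm:loc}]
Both high-probability bounds follow from
\begin{equation}\label{eq:goal}
\sum_{k=1}^K\Delta_k\le CL^{7/2}H\sqrt{\rho NK}.
\end{equation}
If $K<\rho N$, this holds because $\Delta_k\le H$. Suppose that $K\ge\rho N$, so that
\begin{equation}\label{eq:cK}
H\sqrt{\rho K/N}\le c_K\le2H\sqrt{\rho K/N}.
\end{equation}
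On the events of Lemmas \ref{lem:quasi} and \ref{lem:prediction}, Lemma \ref{lem:reduction} gives
\[
\sum_{k=1}^K\E_k\Delta_k\le2HL\sqrt{\rho NK}+8c_K+\frac{H^2K}{B}+1100\,BNL^3 .
\]
By \eqref{eq:cK} and the definition of $B$, each term is at most a constant times $L^{7/2}H\sqrt{\rho NK}$. Lemma \ref{lem:martingale} with $Y_k=\Delta_k$ and $y=H$ now yields \eqref{eq:goal}. The total failure probability is at most $\delta/8+4e^{-L}\le\delta$. For the bounds in expectation take $\delta=1/K$, so that the failure event contributes at most $H$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{abeille} M. Abeille and A. Lazaric. Linear Thompson sampling revisited. \emph{Electronic Journal of Statistics}, 11(2), 2017.

\bibitem{psql} P. Agrawal, S. Agrawal, and A. Azati. Q-learning with posterior sampling. In \emph{ICLR}, 2026.

\bibitem{acj} P. Agrawal, J. Chen, and N. Jiang. Improved worst-case regret bounds for randomized least-squares value iteration. In \emph{AAAI}, 2021. arXiv:2010.12163.

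\bibitem{azar} M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.

\bibitem{baudry} D. Baudry, E. Kaufmann, and O.-A. Maillard. Sub-sampling for efficient non-parametric bandit exploration. In \emph{NeurIPS}, 2020.

\bibitem{domingues} O. D. Domingues, P. M\'enard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In \emph{ALT}, 2021.

\bibitem{goo} T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

\bibitem{jaksch} T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem{lattimore} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{lee} H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025. arXiv:2503.00810.

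\bibitem{ng} A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}, 1999.

\bibitem{ube} B. O'Donoghue, I. Osband, R. Munos, and V. Mnih. The uncertainty Bellman equation and exploration. In \emph{ICML}, 2018.

\bibitem{osband18} I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. In \emph{NeurIPS}, 2018.

\bibitem{osband19} I. Osband, B. Van Roy, D. Russo, and Z. Wen. Deep exploration via randomized value functions. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem{osband16} I. Osband, B. Van Roy, and Z. Wen. Generalization and exploration via randomized value functions. In \emph{ICML}, 2016.

\bibitem{pearce} T. Pearce, F. Leibfried, and A. Brintrup. Uncertainty in neural networks: Approximately Bayesian ensembling. In \emph{AISTATS}, 2020.

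\bibitem{russo} D. Russo. Worst-case regret bounds for exploration via randomized value functions. In \emph{NeurIPS}, 2019. arXiv:1906.02870.

\bibitem{tiapkin} D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. In \emph{NeurIPS}, 2022.

\bibitem{xiong} Z. Xiong, R. Shen, Q. Cui, M. Fazel, and S. S. Du. Near-optimal randomized exploration for tabular Markov decision processes. In \emph{NeurIPS}, 2022. arXiv:2102.09703.

\bibitem{zamir} G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

\bibitem{zhang} Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. In \emph{COLT}, 2024. arXiv:2307.13586.

\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:quasi}}

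We transform the values so that the relevant exponential moment equals one. Fix $k\le K$, let $\alpha=(q_k-H)/L>0$, and define
\[
\psi(y)=\alpha\log\frac{H+\alpha}{H+\alpha-y},\qquad 0\le y\le H .
\]
Then $\psi(0)=0$ and $\alpha/(H+\alpha)\le\psi'\le1$. Consequently
\begin{equation}\label{eq:psi}
y-H^2/\alpha\le\psi(y)\le y,
\qquad
\psi(y+r)\le\psi(y)+r\quad\text{if }r\ge0\text{ and }y+r\le H .
\end{equation}
Fix $z=(h,s,\pi^*_h(s))$. The variables $Y_i=r_{z,i}+V^*_{h+1}(s_{z,i})$ are i.i.d., lie in $[0,H]$, and have mean $v=V^*_h(s)$. Thus
\[
\exp\Big(\frac{\psi(v)-\psi(Y_i)}{\alpha}\Big)=\frac{H+\alpha-Y_i}{H+\alpha-v}
\]
has mean one. Markov's inequality, applied to the product over $i\le m$, shows that
\begin{equation}\label{eq:psisum}
\sum_{i=1}^m\psi(Y_i)\ge m\psi(v)-\alpha L
\end{equation}
with probability at least $1-e^{-L}$. The inequality is trivial for $m=0$. By a union bound, it holds for all $(h,s)$, all $m\le K$ and all $k\le K$, except with probability $NK^2e^{-L}=\delta/8$.

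Work on this event, and let $W$ solve \eqref{eq:W} with $\pi=\pi^*$ and $q=q_k$. We show by backward induction that $W_h(s)\ge\psi(V^*_h(s))$. Both sides vanish for $h=H+1$. For $h\le H$ and $m=m_k(z)$, the induction hypothesis, \eqref{eq:psi} and \eqref{eq:psisum} give
\begin{align*}
(m+1)W_h(s)&=q_k+\sum_{i=1}^m\big(r_{z,i}+W_{h+1}(s_{z,i})\big)
\ge q_k+\sum_{i=1}^m\psi(Y_i)\\
&\ge q_k-\alpha L+m\psi(v)=H+m\psi(v)\ge(m+1)\psi(v).
\end{align*}
Hence $J_k(\pi^*,q_k)\ge V^*_1(s_1)-H^2/\alpha$. Finally, $H^2/\alpha=HL\sqrt{\rho N/k}$. \qed

\subsection{Proof of Lemma \ref{lem:prediction}}

Let $W^k$ solve \eqref{eq:W} with $\pi=\pi^k$ and $q=B$, so that $W^k_1(s_1)=J_k(\pi^k,B)$. Each $W^k_h(s)$ is an average of $B$ and of terms $r_{z,i}+W^k_{h+1}(s_{z,i})$. By induction, $0\le W^k_h\le B+H-h+1$. Since $B\ge H$, both $W^k_h(s)$ and $r+W^k_{h+1}(s')$ lie in $[0,2B]$ for all $h\le H$, all $s,s'$ and all $r\in[0,1]$.

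For a fixed $f\in\R^S$ and an outcome $(r,s')$ of the triple $z$, write
\[
T_zf=\E[r+f(s')],\qquad \Vr_z(f)=\Var\big(r+f(s')\big),\qquad
\eta_{z,i}(f)=r_{z,i}+f(s_{z,i})-T_zf .
\]
Along the trajectory of episode $k$, define
\[
\varepsilon^k_h=W^k_h(s^k_h)-T_{z^k_h}W^k_{h+1},\qquad
X_k=\sum_{h=1}^H|\varepsilon^k_h|,\qquad
\Theta_k=\sum_{h=1}^H\Vr_{z^k_h}(W^k_{h+1}).
\]
Then $0\le X_k\le2BH$ and $0\le\Theta_k\le B^2H$. The next two lemmas bound each of these sums in terms of the other. The first uses the profile argument of \cite{zhang}. The second uses the law of total variance, as in \cite{azar}.

\begin{lemma}\label{lem:profile}
Let $\lambda=1/(64B)$. With probability at least $1-e^{-L}$,
\[
\sum_{k=1}^KX_k\le\lambda\sum_{k=1}^K\Theta_k+2BNL+4NL^3/\lambda .
\]
\end{lemma}

\begin{proof}
A \emph{profile} is a deterministic array $p=(p_k(z))_{k\le K,\,z}$ that is nondecreasing in $k$ and takes values in $\{0,1,2,4,\dots\}\cap[0,K]$. A profile is determined by specifying, for every $z$ and every power of two $2^j\le K$, the number of indices $k$ with $p_k(z)\ge2^j$. Since $1+\log_2K\le L$ and $\log(K+1)\le L$, there are at most $e^{NL^2}$ profiles.

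Fix a profile $p$. For each $k$, form the estimates \eqref{eq:estimates} from the first $p_k(z)$ entries of each stack. Run the planning step of Algorithm \ref{alg} on them with the noise $\xi^k$, and evaluate the resulting policy by \eqref{eq:W} with the same estimates and $q=B$. Call the result $W^{k,p}$. It obeys the same bounds as $W^k$. For $z=(h,s,a)$, define
\[
\Gamma^p_z=\max_{k\le K}\Bigg(\lambda\bigg|\sum_{i=1}^{p_k(z)}\eta_{z,i}\big(W^{k,p}_{h+1}\big)\bigg|-\lambda^2p_k(z)\,\Vr_z\big(W^{k,p}_{h+1}\big)\Bigg)^{\!+}.
\]

Let $\mathcal F_{h+1}$ be generated by $\xi^1,\dots,\xi^K$ and the stacks of all periods after $h$. Planning and evaluation both run backward, and $p$ is fixed. Hence every $W^{k,p}_{h+1}$ is $\mathcal F_{h+1}$-measurable, and so is $\Gamma^p_{z'}$ for every $z'$ in a period after $h$. Given $\mathcal F_{h+1}$, the stacks of period $h$ are independent and keep their original laws.

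Take $f=W^{k,p}_{h+1}$. We have $\lambda|\eta_{z,i}(f)|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. So for either sign,
\[
\E\Bigg[\exp\bigg(\pm\lambda\sum_{i=1}^{p_k(z)}\eta_{z,i}(f)-\lambda^2p_k(z)\Vr_z(f)\bigg)\ \Bigg|\ \mathcal F_{h+1}\Bigg]\le1 .
\]
Bounding a maximum by a sum gives $\E[e^{\Gamma^p_z}\mid\mathcal F_{h+1}]\le2K+1\le e^L$. The variables $\Gamma^p_z$ of period $h$ are conditionally independent given $\mathcal F_{h+1}$. Integrating out periods $1,2,\dots,H$ in that order yields
\[
\E\exp\Big(\sum_z\Gamma^p_z\Big)\le e^{NL}.
\]
Apply Markov's inequality and a union bound over profiles. With probability at least $1-e^{-L}$, every profile satisfies
\begin{equation}\label{eq:gamma}
\sum_z\Gamma^p_z\le NL^2+NL+L\le2NL^2,
\end{equation}
where we used $L\ge2$.

On this event, choose $p$ to be the realized array $(m_k(z))$. Then $W^{k,p}=W^k$ for all $k$. For $z=z^k_h$, the recursion \eqref{eq:W} gives
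\[
\varepsilon^k_h=b_k(z)\bigg(B-T_zW^k_{h+1}+\sum_{i=1}^{m_k(z)}\eta_{z,i}(W^k_{h+1})\bigg).
\]
Since $|B-T_zW^k_{h+1}|\le B$ and $m_k(z)b_k(z)\le1$,
\[
|\varepsilon^k_h|\le\lambda\Vr_z(W^k_{h+1})+b_k(z)\big(B+\Gamma^p_z/\lambda\big).
\]
A triple is visited at most once per episode, so the sum of $b_k(z)$ over the episodes that visit $z$ is at most $\sum_{n=0}^{K-1}2/(n+1)\le2L$. Summing over $k$ and $h$ and using \eqref{eq:gamma} completes the proof.
\end{proof}

\begin{lemma}\label{lem:variance}
For every $k\le K$,
\[
\E_k\big[W^k_1(s_1)-V^{\pi^k}_1(s_1)\big]\le\E_kX_k
\qquad\text{and}\qquad
\E_k\Theta_k\le2H^2+8B\,\E_kX_k .
\]
\end{lemma}

\begin{proof}
Let $\E'$ denote expectation given $\Hc_{k-1}$ and $\xi^k$. Under this conditioning $\pi^k$ and $W^k$ are fixed, and the trajectory follows $\pi^k$ in the true MDP. We drop the index $k$ from the trajectory. Put $D_h=W^k_h-V^{\pi^k}_h$. Then $|D_h|\le2B$ and $D_{H+1}=0$, and the Bellman equation for $V^{\pi^k}$ gives
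\[
D_h(s_h)-\langle P_{z_h},D_{h+1}\rangle=\varepsilon^k_h .
\]
Summing over $h$ shows that $D_1(s_1)=\E'\sum_h\varepsilon^k_h\le\E'X_k$, which implies the first claim. For the second,
\begin{align*}
\E'\sum_{h=1}^H\Var_{s'\sim P_{z_h}}\big(D_{h+1}(s')\big)
&=\E'\sum_{h=1}^H\Big(D_{h+1}(s_{h+1})^2-\langle P_{z_h},D_{h+1}\rangle^2\Big)\\
&\le\E'\sum_{h=1}^H\Big(D_h(s_h)^2-\langle P_{z_h},D_{h+1}\rangle^2\Big)
\le4B\,\E'X_k .
\end{align*}
Let $r_h$ be the reward in period $h$. The variables $r_h+V^{\pi^k}_{h+1}(s_{h+1})-V^{\pi^k}_h(s_h)$ are martingale differences, and their sum is $\sum_hr_h-V^{\pi^k}_1(s_1)\in[-H,H]$. Hence $\E'\sum_h\Vr_{z_h}(V^{\pi^k}_{h+1})\le H^2$. The second claim now follows from
\[
\Vr_z(W^k_{h+1})\le2\Vr_z(V^{\pi^k}_{h+1})+2\Var_{s'\sim P_z}\big(D_{h+1}(s')\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prediction}]
By Lemma \ref{lem:variance}, it suffices to bound $\bar X=\sum_k\E_kX_k$. Apply the second inequality of Lemma \ref{lem:martingale} to $X_k$ and the first to $\Theta_k$, and use Lemma \ref{lem:variance} again. With probability at least $1-2e^{-L}$,
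\[
\bar X\le2\sum_{k=1}^KX_k+4BHL,
\qquad
\sum_{k=1}^K\Theta_k\le4H^2K+16B\bar X+B^2HL .
\]
If the event of Lemma \ref{lem:profile} also holds, then substituting $\lambda=1/(64B)$ gives
\[
\bar X\le\frac{\bar X}{2}+\frac{H^2K}{8B}+\frac{BHL}{32}+4BNL+512\,BNL^3+4BHL .
\]
Rearranging, and using $H\le N$ and $L\ge2$, we obtain $\bar X\le H^2K/B+1100\,BNL^3$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:martingale}}

By scaling we may take $y=1$. For $x\in[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Therefore
\[
\E_k\exp\big(Y_k-2\E_kY_k\big)\le1
\qquad\text{and}\qquad
\E_k\exp\big(\tfrac12\E_kY_k-Y_k\big)\le1 .
\]
In each case the product of the exponentials over $k\le K$ has expectation at most one, and Markov's inequality gives the result. \qed

\end{document}
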